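\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\res}{res}
\newcommand{\T}{\mathcal T}
\newcommand{\Crel}{C_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global a posteriori error bounds for bilinear optimal control\\ with fractional Laplacian and generic desired states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weighted residual error estimator for a control constrained bilinear optimal control problem with the integral fractional Laplacian. Its known reliability bound needs a second-order sufficient condition, a discrete solution close to the exact one, and a uniform maximum norm bound for the discrete states. We show that none of these is needed for an open and dense set of desired states in $L^r(\Omega)$, where $2\le r<\infty$ and $r>d/(2s)$. For such data there are finitely many stationary points, and the estimator bounds the distance to the nearest one, on every bisection mesh and for every admissible control. The result is quantitative. In a fixed ball of data, and along every sufficiently rich finite-dimensional space of perturbations, the reliability constant exceeds $t$ only on a set of measure $O(t^{-1}\log t)$. An example with smooth data shows that this constant can be infinite and that the measure can be at least $c/t$. For every desired state in $L^r(\Omega)$ we also characterize the stationary points near which the estimator is reliable.
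\end{abstract}

\section{Introduction}
This paper concerns a posteriori error control for the problem
\begin{equation}\label{object}
\min_{u\in U_{ad}}J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ in }\mathbb R^d\setminus\Omega,
\end{equation}
with admissible set $U_{ad}=\{u\in L^\infty(\Omega):a\le u\le b\}$. Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz polytope, $(-\Delta)^s$ is the integral fractional Laplacian, and
\[
0<s<1,\qquad \lambda>0,\qquad 0<a<b,\qquad f,y_d\in L^r(\Omega),\qquad 2\le r<\infty,\qquad r>\frac d{2s}.
\]

Since the control multiplies the state, the problem is not convex and can have several stationary points. Its error analysis has therefore been local. For the classical Laplacian, a priori estimates were proved in \cite{KV}. The a posteriori estimates in \cite{FO}, like those for semilinear equations in \cite{AFOQ}, assume a second-order sufficient condition and an error that is already small. For finitely many control parameters, \cite{AW} gives a test that can verify the second-order condition.

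For \eqref{object}--\eqref{state}, optimality conditions and a priori estimates are due to Bersetche, Fuica, Ot\'arola and Quero \cite{BFOQ}. The work closest to ours is that of Wang, Wang and Zhou \cite{WWZ}. Using the weighted residuals of \cite{FMP}, they construct an estimator $\eta$ and prove that it is reliable, both for piecewise constant controls and for the variational discretization. Their proof uses three hypotheses: the exact solution satisfies a second-order sufficient condition, the discrete solution is close to it, and the discrete states are uniformly bounded in $L^\infty(\Omega)$. The second hypothesis presupposes part of what the estimator is meant to establish.

Here we keep the estimator and ask for the best constant $\Crel(y_d)\in[0,\infty]$ in the inequality
\begin{equation}\label{goal}
\dist\big((y_\T,z_\T,u_\T),\ \{\text{solutions of the optimality system}\}\big)\le \Crel(y_d)\,\eta .
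\end{equation}
It is required on every bisection mesh $\T$ and for every $u_\T\in U_{ad}$, with $y_\T$ and $z_\T$ the associated discrete state and adjoint state. Thus it covers all stationary points of both discrete schemes, as well as the unconverged iterates of a projected gradient method. Our results are the following.
\begin{itemize}
\item For every $f$, the constant $\Crel$ is finite on an open dense set of desired states. Moreover, for every $M_d>0$, every sufficiently rich finite-dimensional space $W\subset L^r(\Omega)$ and every $g\in L^r(\Omega)$,
\[
\big|\{y_d\in g+W:\ \|y_d\|_{L^r(\Omega)}\le M_d,\ \Crel(y_d)>t\}\big|\le C_W\frac{\log t}{t},\qquad t\ge2
\]
(Theorem \ref{main}). For example, $W$ may consist of all polynomials of a large enough fixed degree. None of the three hypotheses is used.
\item For suitable smooth data, $\Crel$ takes the value $\infty$ and the above measure is at least $c/t$ (Theorem \ref{sharp}). So an exceptional set is unavoidable, and the decay is optimal up to the logarithm.
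\item For every $y_d$, the estimator is reliable near a stationary point if and only if the linearized optimality system has only the trivial solution (Theorem \ref{local}). The second-order condition implies this, so the bounds of \cite{WWZ} hold without the maximum norm hypothesis.
\end{itemize}

Genericity arguments based on Sard's theorem are classical, both for nonlinear equations \cite{Smale,FT} and in optimization \cite{SR}; see \cite{DW} for a genericity result in optimal control. Tail bounds for condition numbers are known for algebraic problems \cite{BCL}. In our case the control constraints make the optimality system merely Lipschitz. We eliminate the state, reduce to finitely many unknowns by the Lyapunov--Schmidt method, and show that the derivative of the reduced map is Lipschitz on average. We then prove a quantitative Sard lemma for such maps. It combines a covering of near-critical values, in the spirit of Yomdin \cite{Yomdin}, with a dyadic stopping time argument, a technique familiar from \cite{Jones,AS}.

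Section 2 collects notation and auxiliary results, including the Sard lemma. Section 3 treats the state equation. Section 4 contains the optimality conditions, the discrete schemes and the reduction. The three theorems are proved in Section 5, and Section 6 applies them to the adaptive algorithm.

\section{Preliminaries}
\subsection{Sobolev spaces}
We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The space $C_0(\Omega)$ consists of the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Let $V=\widetilde H^s(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in $H^s(\mathbb R^d)$, with inner product
\[
\mathcal A(v,w)=\int_{\mathbb R^d}(-\Delta)^{s/2}v\,(-\Delta)^{s/2}w\,dx .
\]
It is compactly embedded in $L^2$. We denote by $A$ both the associated operator $V\to V^*$ and its self-adjoint realization in $L^2$. The Lipschitz constant of a map $F$ on a set $X$ is $\Lip(F;X)$, and $B(\theta,\rho)$ is a closed ball. Generic constants $C,c>0$ never depend on the mesh.

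\subsection{Discretization}
Let $\mathbb T$ be the uniformly shape regular family of conforming meshes obtained from an initial mesh by newest vertex bisection. For $\T\in\mathbb T$, let $V_\T\subset V$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. On $T\in\T$ put $h_T=|T|^{1/d}$ and
\[
\widetilde h_\T^s(x)=h_T^s\quad\text{if }s\le\tfrac12,\qquad\qquad \widetilde h_\T^s(x)=h_T^{1/2}\dist(x,\partial T)^{s-1/2}\quad\text{if }s>\tfrac12 .
\]
This weight is at most $Ch_T^s$ and does not increase under refinement. We call $v_\T\in V_\T$ the Galerkin solution for $g\in L^2$ if $\mathcal A(v_\T,w)=(g,w)$ for all $w\in V_\T$. For a sequence of meshes $\T_\ell$ we abbreviate the subscript to $\ell$.

\subsection{Auxiliary results}
\begin{Lemma}[{\cite[Theorems 2.3 and 2.7]{FMP}}]\label{fmp}
Let $\T\in\mathbb T$. If $v_\T$ is the Galerkin solution for $g\in L^2$, then
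\[
\|g-Av_\T\|_{V^*}\le C\|\widetilde h^s_\T(g-(-\Delta)^sv_\T)\| .
\]
Moreover, $\|\widetilde h^s_\T(-\Delta)^sw\|\le C\|w\|_V$ for all $w\in V_\T$.
\end{Lemma}

The following consequence is of a type known from plain convergence proofs \cite{Siebert,GP}.

\begin{Lemma}\label{vanish}
Let $\T_\ell$ be successive refinements, and let $v_\ell$ be the Galerkin solutions for a bounded sequence $g_\ell$ in $L^2$. Then $(v_\ell)$ is precompact in $V$. If $\mathcal M_\ell\subset\T_\ell$ and $\max_{T\in\mathcal M_\ell}h_T\to0$, then
\[
\sum_{T\in\mathcal M_\ell}\|\widetilde h_\ell^s(g_\ell-(-\Delta)^sv_\ell)\|^2_{L^2(T)}\to0 .
\]
\end{Lemma}
\begin{proof}
The function $v_\ell$ is the orthogonal projection of $A^{-1}g_\ell$ onto $V_\ell$. These projections converge strongly because the spaces are nested, and $A^{-1}:L^2\to V$ is compact. This proves precompactness.

Given $\eps>0$, choose $m_0$ such that every $v_\ell$ is within $\eps$ of some $v_m$ with $m\le m_0$. Let $\chi_\ell$ be the indicator of $\bigcup\mathcal M_\ell$. For $\ell\ge m_0$, the inverse estimate of Lemma \ref{fmp} bounds the square root of the sum by
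\[
\|\chi_\ell\widetilde h^s_\ell g_\ell\|+\max_{m\le m_0}\|\chi_\ell\widetilde h_\ell^s(-\Delta)^sv_m\|+C\eps .
\]
Since $\chi_\ell\widetilde h^s_\ell\to0$ uniformly and $\widetilde h^s_\ell\le\widetilde h^s_m$, the first two terms tend to zero, the second by dominated convergence.
\end{proof}

The next lemma is the source of the rate $t^{-1}\log t$.

\begin{Lemma}\label{sard}
Let $k\ge2$ and $\Gamma\ge12$. Let $D\subset D'\subset\mathbb R^k$ be compact, with $\diam D'\le\Gamma$ and $B(\theta,6)\subset D'$ for all $\theta\in D$. Let $F:D'\to\mathbb R^k$ be $\Gamma$-Lipschitz. Assume that there are matrices $F'(\theta)$ and measurable functions $\omega(\cdot,\rho)$ such that, for all $\theta\in D'$ and $\rho>0$,
\[
\Lip\big(F-F'(\theta);D'\cap B(\theta,\rho)\big)\le\omega(\theta,\rho),\qquad \int_{D'}\omega(\theta,\rho)\,d\theta\le\Gamma\rho .
\]
Then for every $t\ge2$ there is a set $X_t\subset\mathbb R^k$ with $|X_t|\le C(k,\Gamma)\,t^{-1}\log t$ such that
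\begin{equation}\label{sardbound}
\min\{\Gamma,\dist(\theta,F^{-1}(\xi))\}\le t\,|F(\theta)-\xi|\qquad\text{for all }\theta\in D,\ \xi\notin X_t .
\end{equation}
\end{Lemma}
\begin{proof}
\emph{Step 1: dyadic cubes.} Take a grid of closed cubes of diameter one and keep those that meet $D$. For $\rho=1,\frac12,\frac14,\dots$ let $\mathcal Q_\rho$ be the family of their dyadic subcubes of diameter $\rho$, so that $\#\mathcal Q_\rho\le C\rho^{-k}$. For $Q\in\mathcal Q_\rho$ let $Q^*\subset D'$ be the concentric closed ball of radius $5\rho$. Let $L_Q$ minimize $\Lip(F-L;Q^*)$ over all matrices $L$, and let $\beta(Q)\le\Gamma$ be the minimum. The singular values of $L_Q$ satisfy $2\Gamma\ge\sigma_1(Q)\ge\dots\ge\sigma_k(Q)$.

If $\hat Q$ is the parent of $Q$, then $Q^*\subset\hat Q^*$. Also $\beta(Q)\le\omega(\theta,6\rho)$ for all $\theta\in Q$. These two facts give
\begin{equation}\label{betasum}
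\|L_Q-L_{\hat Q}\|\le2\beta(\hat Q),\qquad \sum_{Q\in\mathcal Q_\rho}\beta(Q)\le C\rho^{1-k}.
\end{equation}
When we treat a single cube, we use orthonormal coordinates, with origins at its centre and at the image of the centre, in which $L_Q=\operatorname{diag}(\sigma_i)$. Then $G=F-L_Q$ is $\beta$-Lipschitz on $Q^*$ and $G(0)=0$. Hence
\begin{equation}\label{box}
\dist(\xi,F(Q))\le\delta\quad\Longrightarrow\quad|\xi_i|\le(\sigma_i+\beta)\rho+\delta,\quad i=1,\dots,k .
\end{equation}

\emph{Step 2: tame cubes.} For $\delta>0$ put
\[
X(Q,\delta)=\{\xi\notin F(Q^*):\dist(\xi,F(Q))\le\delta\}.
\]
Write $\sigma=\sigma_{k-1}$, and call $Q\in\mathcal Q_\rho$ \emph{tame} if $\beta\le\max\{\sigma/2,\delta/\rho\}$. We claim that
\begin{equation}\label{tame}
|X(Q,\delta)|\le C\delta\rho^{k-2}(\sigma\rho+\delta)\qquad\text{if $Q$ is tame and }\delta\le2\Gamma\rho .
\end{equation}
By \eqref{box} and Fubini's theorem, it suffices to show that each line parallel to the last axis meets $X(Q,\delta)$ in length at most $8\delta$. If $\sigma\rho\le2\delta$, then $\beta\rho\le\delta$ and this follows from \eqref{box}.

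Otherwise $\delta<\sigma\rho/2$ and $\beta\le\sigma/2$. Let a prime denote the first $k-1$ coordinates, and let $L'=\operatorname{diag}(\sigma_1,\dots,\sigma_{k-1})$. Fix $\xi'$ such that the line over $\xi'$ meets $X(Q,\delta)$. Since $Q\subset B(0,\rho/2)$, we have
\[
|L'^{-1}\xi'|\le\frac\rho2+\frac{\beta\rho/2+\delta}{\sigma}\le\frac{5\rho}4 .
\]
For $|\tau|\le\rho/2$, the map $\theta'\mapsto L'^{-1}(\xi'-G(\theta',\tau)')$ is therefore a $\frac12$-contraction of $\{|\theta'|\le4\rho\}$ into itself. Its fixed point $\theta'(\tau)$ is continuous in $\tau$. So the values $F_k(\theta'(\tau),\tau)$ fill an interval $I$, and $\{\xi'\}\times I\subset F(Q^*)$.

Now let $\xi=(\xi',\xi_k)\in X(Q,\delta)$, and choose $\theta\in Q$ with $|F(\theta)-\xi|\le\delta$. For $\tau=\theta_k$ the contraction moves $\theta'$ by at most $\delta/\sigma$, so $|\theta'(\tau)-\theta'|\le2\delta/\sigma$. It follows that $|F_k(\theta'(\tau),\tau)-F_k(\theta)|\le2\beta\delta/\sigma\le\delta$. Thus $\xi_k$ lies outside the interval $I$ but within $2\delta$ of it. Such points have total length at most $4\delta$, and \eqref{tame} follows.

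\emph{Step 3: stopping time.} Fix a dyadic $\rho_0\le1$ and put $\delta=\Gamma\rho_0/t$. All sufficiently small cubes are tame, so each $Q_0\in\mathcal Q_{\rho_0}$ is a finite union of maximal tame subcubes $Q$. The corresponding sets $X(Q,\delta)$ cover $X(Q_0,\delta)$, because $Q^*\subset Q_0^*$. By \eqref{tame}, the cubes $Q_0$ that are themselves tame contribute in total at most $C\delta\rho_0^{k-1}\rho_0^{-k}\le C/t$.

Any other maximal cube $Q\in\mathcal Q_\rho$ has a parent that is not tame. With \eqref{betasum} this gives
\[
\delta<2\rho\beta(\hat Q)\le2\Gamma\rho,\qquad \sigma(Q)\le\sigma(\hat Q)+2\beta(\hat Q)\le4\beta(\hat Q).
\]
Hence $|X(Q,\delta)|\le C\delta\rho^{k-1}\beta(\hat Q)$, and by \eqref{betasum} each value of $\rho$ contributes at most $C\delta$. Since $\rho>\rho_0/(2t)$, there are at most $C\log t$ such values. We obtain
\begin{equation}\label{onescale}
\Big|\bigcup_{Q_0\in\mathcal Q_{\rho_0}}X(Q_0,\Gamma\rho_0/t)\Big|\le C\,\frac{1+\rho_0\log t}{t}.
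\end{equation}

\emph{Step 4: conclusion.} Suppose that \eqref{sardbound} fails for $\xi$ and some $\theta\in D$, and let $\Delta$ be its left-hand side.

If $\Delta>1/t$, take the largest dyadic $\rho_0\le1$ with $6\rho_0\le\Delta$, and take $Q_0\in\mathcal Q_{\rho_0}$ containing $\theta$. Then $\Delta\le\Gamma\rho_0$, and $Q_0^*$ contains no preimage of $\xi$. Thus $\xi\in X(Q_0,\Gamma\rho_0/t)$ with $\rho_0>1/(\Gamma t)$. Summing \eqref{onescale} over these $\rho_0$ gives measure at most $Ct^{-1}\log t$.

If $\Delta\le1/t$, take the dyadic $\rho\in[1/t,2/t)$ and $Q\in\mathcal Q_\rho$ containing $\theta$. Then $\sigma_k(Q)<\beta(Q)+1/t$. Indeed, otherwise $\zeta\mapsto\zeta-L_Q^{-1}(F(\zeta)-\xi)$ would be a contraction of $B(\theta,t|F(\theta)-\xi|)\subset Q^*$ into itself, and its fixed point would give \eqref{sardbound}. By \eqref{box} with $\delta=t^{-2}$, the point $\xi$ lies in a box determined by $Q$ of volume at most $C\rho^k(\beta(Q)+1/t)$. By \eqref{betasum}, these boxes have total volume at most $C(\rho+1/t)\le C/t$.
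\end{proof}

\section{The state equation}
For $0\le c\in L^\infty$ put $R_c=(A+c)^{-1}$. The weak solution of \eqref{state} is $y_u=R_uf$.

\subsection{Regularity estimate}
We use the following known facts \cite[Section 2]{CS}. The semigroup $e^{-tA}$ has a symmetric kernel $p(t,x,x')$, which is continuous and strictly positive on $(0,\infty)\times\Omega\times\Omega$. It is dominated by the fractional heat kernel of $\mathbb R^d$. Since $\Omega$ is Lipschitz, it tends to zero as $x\to\partial\Omega$.

\begin{Lemma}\label{resolvent}
We have $|R_cg|\le R_0|g|$ and, with $C_\Omega$ independent of $c$,
\[
\|R_cg\|_p\le C_\Omega\|g\|_p\quad(1\le p\le\infty),\qquad\|R_cg\|_\infty\le C_\Omega\|g\|_r,\qquad\|R_cg\|_V\le C_\Omega\|g\| .
\]
The operator $R_c:L^r\to C_0(\Omega)$ is compact. For $t>0$, $e^{-tA}:L^1\to L^r$ is a norm limit of finite rank operators. The kernels $G_1$ of $R_a$ and $G_2$ of $R_a^2$ are at most $C|x-x'|^{2s-d}$ and have positive lower bounds on compact subsets of $\Omega\times\Omega$.
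\end{Lemma}
\begin{proof}
The first inequality is the weak maximum principle. The kernels of $R_0$, $R_a$ and $R_a^2$ are the time integrals of $p$, $e^{-at}p$ and $te^{-at}p$. This gives the kernel bounds and hence the Lebesgue norm estimates. The estimate in $V$ follows from coercivity.

Write $e^{-tA}$ as a product of three equal factors acting $L^1\to L^2\to L^2\to C_0(\Omega)$. The middle factor is compact on a Hilbert space, which yields the finite rank approximation. Next, $R_0-e^{-tA}R_0=\int_0^te^{-\tau A}d\tau$ has norm at most $Ct^{1-d/(2sr)}$ from $L^r$ to $L^\infty$. So $R_0:L^r\to C_0(\Omega)$ is compact, and so is $R_c=R_0(I-cR_c)$.
\end{proof}

\subsection{The state equation with a given adjoint state}
Put $\Pi(w)=\min\{b,\max\{a,w/\lambda\}\}$ and
\[
g_1(y,z)=\Pi(yz)y,\qquad g_2(y,z)=\Pi(yz)z-y .
\]
The derivative $\Pi'(w)$ equals $1/\lambda$ for $a<w/\lambda<b$, and we set it to zero elsewhere. Because $a>0$, we have
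\begin{equation}\label{monotone}
a\le\partial_yg_1=\Pi(yz)+yz\,\Pi'(yz)\le2b .
\end{equation}
So for $z\in C_0(\Omega)$ the operator $y\mapsto Ay+g_1(y,z)$ is Lipschitz and strongly monotone from $V$ to $V^*$. Let $Y(z)$ be the unique solution of $Ay+g_1(y,z)=f$, and define
\begin{gather*}
U(z)=\Pi(Y(z)z),\qquad N(z)=U(z)z-Y(z),\\
m(z,\rho)=\big|\{x\in\Omega:\dist\big(Y(z)(x)\,z(x),\{\lambda a,\lambda b\}\big)\le\rho\}\big| .
\end{gather*}
Then $Y(z)=y_{U(z)}\in C_0(\Omega)$ and $|Y(z)|\le R_0|f|$. Below, $\delta$ in front of a quantity denotes the difference of its values at two arguments.

\begin{Lemma}\label{feedback}
For each $M>0$ there is $L$ such that the following hold for all $z,z_0,z_1,z_2\in C_0(\Omega)$ of maximum norm at most $M$. Differences are taken between $z_1$ and $z_2$.
\begin{enumerate}
\item[(a)] $\|\delta Y\|_p+\|\delta U\|_p+\|\delta N\|_p\le L\|\delta z\|_p$ for $1\le p\le\infty$, and $\|\delta Y\|_\infty\le L\|\delta z\|_r$.
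\item[(b)] $\|y_u-Y(z)\|+\|u-U(z)\|\le L\|u-\Pi(y_uz)\|$ for all $u\in U_{ad}$.
\item[(c)] There is a linear operator $N'(z_0)$ on $L^1$ of norm at most $L$ such that, whenever $\|z_i-z_0\|_\infty\le\rho$ for $i=1,2$,
\[
\|\delta N-N'(z_0)\delta z\|_1\le L\big(\rho+m(z_0,L\rho)\big)\|\delta z\|_\infty .
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
All states involved are uniformly bounded, and $g_1,g_2$ are Lipschitz on bounded sets. By \eqref{monotone}, there are difference quotients $c,\tilde c$ with values in $[a,2b]$ such that
\[
(A+c)\delta Y=g_1(Y(z_2),z_2)-g_1(Y(z_2),z_1),\qquad (A+\tilde c)(y_u-Y(z))=(\Pi(y_uz)-u)y_u .
\]
Lemma \ref{resolvent} gives the bounds for the states in (a) and (b). The other bounds there follow pointwise.

For (c), let $c_{i1}$ and $c_{i2}$ be the partial derivatives of $g_i$ at $(Y(z_0),z_0)$. They are bounded, and $c_{11}\ge a$. By (a), $\|Y(z_i)z_i-Y(z_0)z_0\|_\infty\le C\rho$. Let $\chi$ be the indicator of the set that defines $m(z_0,C\rho)$. Where $\chi=0$, the three products $Y(z_i)z_i$ lie in the same component of $\mathbb R\setminus\{\lambda a,\lambda b\}$. There each of $g_1,g_2$ is given by a single polynomial at all three arguments. Hence
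\[
\delta g_i=c_{i1}\delta Y+c_{i2}\delta z+e_i,\qquad|e_i|\le C(\rho+\chi)\|\delta z\|_\infty .
\]
From $A\delta Y+\delta g_1=0$ we get $\delta Y=-R_{c_{11}}(c_{12}\delta z+e_1)$. Since $\delta N=\delta g_2$, the claim holds with $N'(z_0)\zeta=c_{22}\zeta-c_{21}R_{c_{11}}(c_{12}\zeta)$.
\end{proof}

\section{The optimal control problem}
\subsection{First and second order optimality conditions}
For $u\in U_{ad}$ let $z_u=R_u(y_u-y_d)$ be the adjoint state. Put $j(u)=J(y_u,u)$ and
\[
\res(u)=\|u-\Pi(y_uz_u)\|,\qquad\Sigma(y_d)=\{u\in U_{ad}:\res(u)=0\}.
\]
We call the elements of $\Sigma(y_d)$ \emph{stationary}. A global minimizer exists and every local minimizer is stationary \cite[Theorems 4.1 and 4.3]{BFOQ}, so $\Sigma(y_d)\ne\emptyset$.

By Lemma \ref{resolvent}, $y_u$ and $z_u$ are bounded in $L^\infty$, uniformly in $u$ and for $y_d$ in bounded sets of $L^r$. For $u,\bar u\in U_{ad}$ and $v=u-\bar u$, the differences $\delta y=y_u-y_{\bar u}$ and $\delta z=z_u-z_{\bar u}$ satisfy
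\begin{equation}\label{differences}
\delta y=-R_{\bar u}(vy_u),\qquad\delta z=R_{\bar u}(\delta y-vz_u).
\end{equation}
Therefore
\begin{equation}\label{lipschitz}
\|\delta y\|_V+\|\delta z\|_V\le C\|v\|,\qquad\|\delta y\|_\infty+\|\delta z\|_\infty\le C\|v\|_r .
\end{equation}

\begin{Lemma}\label{compact}
If $y_{d,\ell}\to y_d$ in $L^r$ and $u_\ell\in\Sigma(y_{d,\ell})$, then a subsequence of $(u_\ell)$ converges uniformly to an element of $\Sigma(y_d)$.
\end{Lemma}
\begin{proof}
The states $y_\ell$ and adjoint states $z_\ell$ are images under $R_0$ of bounded sequences in $L^r$. So they converge uniformly along a subsequence, and then so does $u_\ell=\Pi(y_\ell z_\ell)$. All three equations pass to the limit.
\end{proof}

Fix $\bar u\in\Sigma(y_d)$ with state $\bar y$ and adjoint state $\bar z$. Put $\bar w=\bar y\bar z$, $R=R_{\bar u}$ and
\begin{equation}\label{K}
Kv=-\bar zR(\bar yv)-\bar yR(\bar zv)-\bar yR^2(\bar yv).
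\end{equation}
The operator $K$ is self-adjoint and compact on $L^2$, and compact from $L^r$ to $C_0(\Omega)$. For $u=\bar u+v\in U_{ad}$ we have
\begin{equation}\label{expansion}
y_uz_u=\bar w+Kv+q,\qquad\|q\|_p\le C\|v\|_r\|v\|_p\quad(p=2,\infty).
\end{equation}
Indeed, \eqref{differences} gives $q=\delta y\,\delta z-\bar zR(v\delta y)-\bar yR(v\delta z)-\bar yR^2(v\delta y)$.

We call $\bar u$ \emph{nondegenerate} if $v=0$ is the only solution in $L^2$ of the linearized optimality system
\begin{equation}\label{linearized}
v=\Pi'(\bar w;Kv),
\end{equation}
where $\Pi'(\cdot\,;\cdot)$ is the one-sided directional derivative, taken pointwise.

The critical cone consists of those $v\in L^2$ with $v\ge0$ where $\bar u=a$, $v\le0$ where $\bar u=b$, and $v=0$ where $\lambda\bar u\ne\bar w$. By \cite[(4.16)]{BFOQ}, the second-order sufficient condition reads
\begin{equation}\label{ssc}
j''(\bar u)v^2=\lambda\|v\|^2-(Kv,v)>0\qquad\text{for all critical }v\ne0 .
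\end{equation}
The coercivity condition used in \cite{WWZ} implies \eqref{ssc}. The next lemma is a version of the graphical derivative criterion for strong subregularity; see \cite{DR}.

\begin{Lemma}\label{criterion}
The control $\bar u$ is nondegenerate if and only if $\|u-\bar u\|\le C\res(u)$ for all $u\in U_{ad}$ in some $L^2$-neighbourhood of $\bar u$. Condition \eqref{ssc} implies nondegeneracy.
\end{Lemma}
\begin{proof}
On $U_{ad}$, convergence in $L^2$ implies convergence in $L^r$. If the estimate fails, there are $u_\ell=\bar u+t_\ell v_\ell$ with $\|v_\ell\|=1$, $0<t_\ell\to0$ and $\res(u_\ell)=o(t_\ell)$. We may assume $v_\ell\rightharpoonup v$ in $L^2$. By \eqref{expansion} and the compactness of $K$,
\[
v_\ell=t_\ell^{-1}\big(\Pi(\bar w+t_\ell Kv)-\Pi(\bar w)\big)+o(1)\quad\text{in }L^2 .
\]
By dominated convergence, $v_\ell\to\Pi'(\bar w;Kv)$ strongly. So $\|v\|=1$ and $v$ solves \eqref{linearized}.

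Conversely, let $v\ne0$ solve \eqref{linearized}. Then $u_t=\Pi(\bar w+tKv)=\bar u+tv+o(t)$ in $L^2$ as $t\downarrow0$, and \eqref{expansion} gives $\res(u_t)=o(t)$. So the estimate fails. Finally, any solution of \eqref{linearized} is critical and satisfies $\lambda v^2=vKv$ pointwise. Under \eqref{ssc} it must vanish.
\end{proof}

\subsection{Discrete scheme for the optimal control problem}
A \emph{discrete triple} on $\T\in\mathbb T$ consists of any $u_\T\in U_{ad}$ and the functions $y_\T,z_\T\in V_\T$ defined by
\[
\mathcal A(y_\T,v)+(u_\T y_\T,v)=(f,v),\qquad \mathcal A(z_\T,v)+(u_\T z_\T,v)=(y_\T-y_d,v)\qquad\forall v\in V_\T .
\]
The stationary points of the fully discrete scheme and of the semi-discrete scheme \cite{Hinze} are the discrete triples that satisfy, respectively,
\begin{equation}\label{schemes}
u_\T|_T=\Pi\Big(\frac1{|T|}\int_Ty_\T z_\T\,dx\Big)\quad\forall T\in\T,\qquad\text{or}\qquad u_\T=\Pi(y_\T z_\T).
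\end{equation}
Both systems have solutions, since both discrete problems have minimizers \cite{BFOQ,WWZ}. We do not impose \eqref{schemes} until Section 6.

\subsection{Reduction to finitely many unknowns}
From now on, $(W_n)$ is any sequence of finite-dimensional subspaces of $L^r$ such that
\begin{equation}\label{rich}
\dist_{L^r}(g,W_n)\to0\qquad\text{for every }g\in L^r .
\end{equation}
Examples are the polynomials of degree at most $n$ and the piecewise constants on the $n$-th uniform refinement. We fix a Lebesgue measure on each $W_n$ and transport it to the affine spaces $g+W_n$. A constant $C_W$ may depend on the chosen space $W$, on the bound $M_d$ below and on $\Omega,s,r,\lambda,a,b,f,\mathbb T$. It does not depend on $g$ or $y_d$.

\begin{Lemma}\label{reduction}
For every $M_d>0$ there are $\Theta\ge M_d$ and $n_0$ with the following property. For $W=W_n$, $n\ge n_0$, there is a Lipschitz map $F$ from $\mathcal B=\{\theta\in L^r:\|\theta\|_r\le\Theta+1\}$ to $L^r$ such that $F(\theta)-\theta\in W$ and the following hold.
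\begin{enumerate}
\item[(a)] Let $\|y_d\|_r\le M_d$. To each $u\in U_{ad}$ corresponds $\theta_u\in y_d+W$ with $\|\theta_u\|_r\le\Theta$ and
\begin{gather*}
\|F(\theta_u)-y_d\|_r\le C_W\res(u),\\
\dist_{L^2}(u,\Sigma(y_d))\le C_W\big(\res(u)+\dist_{L^r}(\theta_u,F^{-1}(y_d))\big).
\end{gather*}
The map $u\mapsto\theta_u$ restricts to a bijection from $\Sigma(y_d)$ onto $F^{-1}(y_d)$.
\item[(b)] For $\theta\in\mathcal B$ there is a bounded linear operator $F'(\theta)$ on $L^r$ such that $F'(\theta)-I$ has range in $W$ and, for all $\rho>0$ and $g\in L^r$,
\[
\Lip\big(F-F'(\theta);\mathcal B\cap B(\theta,\rho)\big)\le\omega(\theta,\rho),\qquad\int_{\mathcal B\cap(g+W)}\omega(\theta,\rho)\,d\theta\le C_W\rho .
\]
Here $\omega$ is Borel measurable in $\theta$ and nondecreasing in $\rho$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: construction.} Let $0<\eps\le\frac12$, to be fixed in Step 4. In this proof, constants other than $C_W$ are independent of $\eps$ and $W$. By Lemma \ref{resolvent} and \eqref{rich}, for large $n$ there is a linear map $P:L^1\to W$ with $\|P-e^{-\eps A}\|_{L^1\to L^r}\le\eps$. Put
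\[
S=R_0(I-P)=\int_0^\eps e^{-tA}dt+R_0(e^{-\eps A}-P).
\]
Then $\|Pg\|_r\le C_1\|g\|_\infty$ and $\|Sg\|_p\le C_1\eps\|g\|_p$ for $1\le p\le\infty$.

Let $M_1$ bound $\|y_u\|_\infty$ and $\|z_u\|_\infty$ for all $u\in U_{ad}$ and $\|y_d\|_r\le M_d$. Set
\[
\Theta=M_d+C_1(b+1)M_1,\qquad M=M_1+C_\Omega(\Theta+1)+1,
\]
and take $L$ from Lemma \ref{feedback}. We require $C_1\eps(b+1)M\le1$ and $C_1\eps L\le\frac12$. For $\theta\in\mathcal B$, the map $z\mapsto-SN(z)-R_0\theta$ then sends the ball of radius $M$ in $C_0(\Omega)$ into itself, and it is a $\frac12$-contraction in every $L^p$-norm. Its fixed point $Z(\theta)$ satisfies
\begin{equation}\label{dZ}
\delta Z=-S\,\delta N-R_0\delta\theta,\qquad\|\delta Z\|_\infty\le2\|R_0\delta\theta\|_\infty\le2C_\Omega\|\delta\theta\|_r .
\end{equation}
Define the Lipschitz map $F(\theta)=\theta-PN(Z(\theta))$.

\emph{Step 2: proof of (a).} For $z=Z(\theta)$, the fixed point equation says $z=-R_0(N(z)+F(\theta))$, that is,
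\[
Az+U(z)z=Y(z)-F(\theta).
\]
Thus $U(Z(\theta))$ is stationary for the desired state $F(\theta)$, with adjoint state $Z(\theta)$.

Given $u\in U_{ad}$, put $\theta_u=y_d+P(uz_u-y_u)$. Then $\|\theta_u\|_r\le\Theta$, and the adjoint equation reads $z_u=-S(uz_u-y_u)-R_0\theta_u$. Lemma \ref{feedback}(b) gives
\[
\|uz_u-y_u-N(z_u)\|+\|u-U(z_u)\|\le C\res(u).
\]
The contraction property in $L^2$ now yields $\|z_u-Z(\theta_u)\|\le C\res(u)$. By Lemma \ref{feedback}(a),
\[
\|uz_u-y_u-N(Z(\theta_u))\|+\|u-U(Z(\theta_u))\|\le C\res(u).
\]
Since $F(\theta_u)-y_d=P(uz_u-y_u-N(Z(\theta_u)))$, the first estimate in (a) follows. The second follows because $U\circ Z$ is Lipschitz and maps $F^{-1}(y_d)$ into $\Sigma(y_d)$.

If $\res(u)=0$, we have just shown that $F(\theta_u)=y_d$ and $u=U(Z(\theta_u))$. If $F(\theta)=y_d$ and $u=U(Z(\theta))$, then $\theta_u=y_d+PN(Z(\theta))=\theta$. This proves the bijection.

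\emph{Step 3: linearization.} Let $\theta_1,\theta_2\in\mathcal B\cap B(\theta,\rho)$ and $N'=N'(Z(\theta))$. By Lemma \ref{feedback}(c) and \eqref{dZ},
\[
(I+N'S)\,\delta N=-N'R_0\delta\theta+e,\qquad\|e\|_1\le C\big(\rho+m(Z(\theta),C\rho)\big)\|\delta\theta\|_r .
\]
The operator $N'S$ has norm at most $\frac12$ on $L^1$. So the first inequality in (b) holds with
\[
F'(\theta)=I+P(I+N'S)^{-1}N'R_0,\qquad\omega(\theta,\rho)=C_W\big(\rho+m(Z(\theta),C\rho)\big).
\]

\emph{Step 4: averaging.} The function $w(\theta,x)=Y(Z(\theta))(x)\,Z(\theta)(x)$ is jointly continuous. By Fubini's theorem, it remains to prove that the set
\[
\mathcal E=\{\theta\in\mathcal B\cap(g+W):|w(\theta,x)-\alpha|\le\rho\}
\]
has measure at most $C_W\rho$, uniformly in $x\in\Omega$ and $\alpha\in\{\lambda a,\lambda b\}$. Since $\mathcal B$ is bounded, we may assume $\rho\le\lambda a/2$. For $\theta\in\mathcal E$ we then have $|Y(Z(\theta))(x)|\ge\gamma:=\lambda a/(2M)$. Hence $\mathcal E$ is empty unless $x$ lies in $\Omega_0=\{R_0|f|\ge\gamma\}$, which is a compact subset of $\Omega$.

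Choose finitely many $\varphi_i\in C_c^\infty(\Omega)$, with $0\le\varphi_i\le1$ and $\|\varphi_i\|_r\le\eps$, such that the sets $\{\varphi_i=1\}$ cover $\Omega_0$. Since $A\varphi_i\in L^r$, for large $n$ there are $\psi_i\in W$ with $\|R_0\psi_i-\varphi_i\|_\infty\le\eps$.

Let $\varphi_i(x)=1$, and let $\theta_1,\theta_2\in\mathcal E$ with $\delta\theta=-\tau\psi_i$. From \eqref{dZ} and Lemma \ref{feedback}(a) we obtain, in turn,
\[
\|\delta Z\|_\infty\le4|\tau|,\qquad\|\delta Z-\tau\varphi_i\|_\infty\le C\eps|\tau|,\qquad\|\delta Y\|_\infty\le L\|\delta Z\|_r\le C\eps|\tau| .
\]
Since $\delta w=Y(Z(\theta_1))\,\delta Z+Z(\theta_2)\,\delta Y$, it follows that
\[
2\rho\ge|w(\theta_1,x)-w(\theta_2,x)|\ge(\gamma-C_2\eps)|\tau| .
\]
We now fix $\eps$ so that also $C_2\eps\le\gamma/2$, and then we fix $n_0$. Thus $|\tau|\le4\rho/\gamma$. So every line parallel to $\psi_i$ meets $\mathcal E$ in length at most $C_W\rho$. As $\mathcal E\subset\mathcal B$ and there are finitely many $\psi_i$, we conclude that $|\mathcal E|\le C_W\rho$.
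\end{proof}

\section{A posteriori error analysis}
For a discrete triple we use the indicators of \cite{WWZ}:
\begin{align*}
\eta_{y,T}&=\|\widetilde h^s_\T(f-u_\T y_\T-(-\Delta)^sy_\T)\|_{L^2(T)},\\
\eta_{z,T}&=\|\widetilde h^s_\T(y_\T-y_d-u_\T z_\T-(-\Delta)^sz_\T)\|_{L^2(T)},\\
\eta_{u,T}&=\|u_\T-\Pi(y_\T z_\T)\|_{L^2(T)} .
\end{align*}
The last one vanishes for the semi-discrete scheme. Put $\eta_T^2=\eta_{y,T}^2+\eta_{z,T}^2+\eta_{u,T}^2$ and $\eta^2=\sum_{T\in\T}\eta_T^2$. The error with respect to $\bar u\in\Sigma(y_d)$ is
\[
e(\bar u)=\|y_{\bar u}-y_\T\|_V+\|z_{\bar u}-z_\T\|_V+\|\bar u-u_\T\| .
\]
The precise form of \eqref{goal} is as follows: $\Crel(y_d)$ is the least constant such that
\begin{equation}\label{reliability}
\min_{\bar u\in\Sigma(y_d)}e(\bar u)\le\Crel(y_d)\,\eta\qquad\text{for all $\T\in\mathbb T$ and all discrete triples on $\T$.}
\end{equation}
Similarly, $\kappa(y_d)$ is the least constant such that $\dist_{L^2}(u,\Sigma(y_d))\le\kappa(y_d)\res(u)$ on $U_{ad}$. Each is set to $\infty$ if no such constant exists.

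For fixed $\T$ and $u_\T$, the estimator is continuous in $y_d\in L^r$. By Lemma \ref{compact}, the minimum in \eqref{reliability} is attained and is lower semicontinuous in $y_d$. Hence the sets $\{\Crel>t\}$ are open, and in particular measurable.

\begin{Lemma}\label{bridge}
Let $\|y_d\|_r\le M_d$. Every discrete triple and every $\bar u\in\Sigma(y_d)$ satisfy
\begin{equation}\label{bridgebound}
\res(u_\T)\le C\eta,\qquad e(\bar u)\le C(\eta+\|u_\T-\bar u\|),
\end{equation}
where $C$ depends on $y_d$ only through $M_d$. If $u_\T=u$ is kept fixed under uniform refinement, then $\eta\to\res(u)$. Consequently
\begin{equation}\label{equivalence}
\kappa(y_d)\le\Crel(y_d)\le C(1+\kappa(y_d)).
\end{equation}
\end{Lemma}
\begin{proof}
Put $u=u_\T$, $e_y=y_u-y_\T$ and $e_z=z_u-z_\T$. The functions $y_\T$ and $z_\T$ are the Galerkin solutions for $f-uy_\T$ and $y_\T-y_d-uz_\T$, and
\[
(A+u)e_y=f-uy_\T-Ay_\T,\qquad(A+u)e_z=e_y+(y_\T-y_d-uz_\T-Az_\T).
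\]
Lemma \ref{fmp} gives $\|e_y\|_V^2+\|e_z\|_V^2\le C\sum_T(\eta_{y,T}^2+\eta_{z,T}^2)$. Together with \eqref{lipschitz}, this proves the second bound in \eqref{bridgebound}.

For the first bound we use that $\Pi$ is both Lipschitz and bounded. Pointwise,
\begin{align*}
|\Pi(y_uz_u)-\Pi(y_\T z_\T)|&\le\lambda^{-1}(|y_u||e_z|+|z_u||e_y|)+\min\{b,\lambda^{-1}|e_ye_z|\}\\
&\le C(|e_y|+|e_z|),
\end{align*}
because the minimum is at most $(b/\lambda)^{1/2}|e_ye_z|^{1/2}$. Only the exact functions $y_u,z_u$ have to be bounded here. Therefore
\[
\Big|\res(u)-\Big(\sum_T\eta_{u,T}^2\Big)^{1/2}\Big|^2\le C\sum_T(\eta_{y,T}^2+\eta_{z,T}^2).
\]
This proves the first bound. Under uniform refinement the right-hand side tends to zero by Lemma \ref{vanish}, so $\eta\to\res(u)$. This limit gives the left inequality in \eqref{equivalence}, and \eqref{bridgebound} gives the right one.
\end{proof}

\subsection{Reliability of the error estimator}
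We begin with a local result that holds for every desired state.

\begin{Theorem}\label{local}
Let $y_d\in L^r$ and $\bar u\in\Sigma(y_d)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The control $\bar u$ is nondegenerate.
\item[(ii)] There are $\rho,C>0$ such that $e(\bar u)\le C\eta$ for all $\T\in\mathbb T$ and all discrete triples with $\|u_\T-\bar u\|\le\rho$.
\end{enumerate}
In particular, (ii) holds under the second-order condition \eqref{ssc}.
\end{Theorem}
\begin{proof}
By Lemma \ref{bridge}, (ii) is equivalent to the bound $\|u-\bar u\|\le C\res(u)$ near $\bar u$. Now apply Lemma \ref{criterion}.
\end{proof}

The main result removes both the nondegeneracy assumption and the neighbourhood.

\begin{Theorem}\label{main}
Let $f\in L^r$ and $M_d>0$, and let $(W_n)$ satisfy \eqref{rich}. There is $n_0$ such that the following hold for $W=W_n$, $n\ge n_0$, and every $g\in L^r$.
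\begin{enumerate}
\item[(a)] For all $t\ge2$,
\[
\big|\{y_d\in g+W:\ \|y_d\|_r\le M_d,\ \Crel(y_d)>t\}\big|\le C_W\frac{\log t}{t}.
\]
\item[(b)] Let $\mathcal G$ be the set of desired states that have an $L^r$-neighbourhood on which $\Crel$ is bounded and the number of stationary controls is finite and constant. Then $\mathcal G$ contains almost every $y_d\in g+W$ with $\|y_d\|_r<M_d$.
\end{enumerate}
In particular, $\mathcal G$ is open and dense in $L^r$.
\end{Theorem}
\begin{proof}
Take $n_0$, $\Theta$ and $F$ from Lemma \ref{reduction}, with $n_0$ so large that $k=\dim W\ge2$. Choose a Euclidean norm on $W$ with $|\xi|\ge6\|\xi\|_r$, and identify $g+W$ with $\mathbb R^k$. Put
\[
D=\{\theta\in g+W:\|\theta\|_r\le\Theta\},\qquad D'=\mathcal B\cap(g+W).
\]
If $D$ is empty, there is nothing to prove. The map $F$ sends $D'$ into $g+W$. By Lemma \ref{reduction}(b) and the equivalence of norms on $W$, it satisfies the hypotheses of Lemma \ref{sard}, with $\Gamma$ independent of $g$.

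(a) Let $y_d\in(g+W)\setminus X_t$ with $\|y_d\|_r\le M_d$, and let $u\in U_{ad}$. By Lemma \ref{reduction}(a), $\theta_u\in D$ and $F^{-1}(y_d)$ is a nonempty subset of $D$. Their distance is thus at most $\Gamma$, and \eqref{sardbound} gives
\[
\dist(\theta_u,F^{-1}(y_d))\le t|F(\theta_u)-y_d|\le C_Wt\res(u).
\]
Lemma \ref{reduction}(a) and \eqref{equivalence} now yield $\Crel(y_d)\le C_Wt$. Rescaling $t$ proves (a) for large $t$. For bounded $t$ it holds because $|D|\le C_W$.

(b) By Lemma \ref{reduction}(b), $\omega(\theta,0+)=0$ for almost every $\theta\in D$. At such a point $F$ is strictly differentiable as a map on $L^r$, with derivative $F'(\theta)$. Let $\mathcal N$ be the set of $\theta\in D$ at which $\omega(\theta,0+)>0$ or $F'(\theta)|_W$ is singular. By the area formula for Lipschitz maps, $F(\mathcal N)$ is a null set in $g+W$.

Let $y_d\in(g+W)\setminus F(\mathcal N)$ with $\|y_d\|_r<M_d$. At each $\theta\in F^{-1}(y_d)$, the kernel of $F'(\theta)$ lies in $W$ and is therefore trivial. As a finite rank perturbation of the identity, $F'(\theta)$ is then invertible on $L^r$. By the inverse function theorem for strictly differentiable maps, $F$ is a bi-Lipschitz map from an open neighbourhood of $\theta$ onto an open neighbourhood of $y_d$. The compact set $F^{-1}(y_d)$ is thus finite. Let $O_1,\dots,O_m$ be disjoint neighbourhoods of this kind, one for each of its points.

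There is $c>0$ such that
\[
\|F(\theta)-\tilde y_d\|_r\ge c\quad\text{whenever}\quad\|\tilde y_d-y_d\|_r\le c,\ \ \theta\in\tilde y_d+W,\ \ \|\theta\|_r\le\Theta,\ \ \theta\notin\textstyle\bigcup_iO_i .
\]
Otherwise, since $W$ is finite-dimensional, a sequence of counterexamples would accumulate at a preimage of $y_d$ outside $\bigcup_iO_i$.

Let $\tilde y_d$ be close to $y_d$. By Lemma \ref{reduction}(a), all its preimages lie in $\tilde y_d+W$ and have norm at most $\Theta$. So it has exactly one preimage in each $O_i$ and no others. Moreover, for all $\theta\in\tilde y_d+W$ with $\|\theta\|_r\le\Theta$,
\[
\dist_{L^r}(\theta,F^{-1}(\tilde y_d))\le C\|F(\theta)-\tilde y_d\|_r,
\]
with $C$ independent of $\tilde y_d$. Inside $O_i$ this is the bi-Lipschitz property, and elsewhere the left-hand side is at most $2\Theta$. By Lemma \ref{reduction}(a) and \eqref{equivalence}, $\#\Sigma(\tilde y_d)=m$ and $\Crel(\tilde y_d)$ is uniformly bounded. Hence $y_d\in\mathcal G$.

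Finally, $\mathcal G$ is open by definition. Applying (b) with $M_d>\|g\|_r$ shows that every $g\in L^r$ lies in its closure.
\end{proof}

\subsection{Sharpness of the estimate}
\begin{Theorem}\label{sharp}
For every choice of $\Omega,s,\lambda,a,b$ there are $f,\bar y_d\in C^\infty(\overline\Omega)$ with $\Crel(\bar y_d)=\infty$ and the following property. If $(W_n)$ satisfies \eqref{rich} and $W=W_n$ with $n$ large, then there is $c_W>0$ such that
\[
\big|\{y_d\in\bar y_d+W:\ \|y_d-\bar y_d\|_r\le1,\ \Crel(y_d)>t\}\big|\ge\frac{c_W}t\qquad\text{for all }t\ge2 .
\]
\end{Theorem}
\begin{proof}
\emph{Step 1: a degenerate stationary control.} Fix disjoint closed balls $B_1,B_2\subset\Omega$. Let $E_i\subset B_i$ be the concentric closed balls of a small radius $\eps$, and put $E=E_1\cup E_2$. Choose smooth $\varphi_i$ supported in $B_i$, with $0\le\varphi_i\le1$ and $\{\varphi_i=1\}=E_i$. For $\mu\ge1$ set
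\[
\bar y=\varphi_1-\mu^{-1}\varphi_2,\qquad\bar z=\lambda a(\varphi_1-\mu\varphi_2),\qquad f=(A+a)\bar y,\qquad\bar y_d=\bar y-(A+a)\bar z .
\]
The function $\Lambda=\lambda a-\bar y\bar z=\lambda a(1-\varphi_1^2-\varphi_2^2)$ is nonnegative and vanishes exactly on $E$. So $\bar u\equiv a$ is stationary. Since $\Lambda\le C\dist(\cdot,E)^2$,
\begin{equation}\label{collar}
|\{0<\Lambda\le\tau\}|\ge c\,\tau^{1/2}\qquad\text{for small }\tau>0 .
\end{equation}

We extend functions on $E$ by zero. Split the operator $v\mapsto(Kv)|_E$ on $L^\infty(E)=L^\infty(E_1)\oplus L^\infty(E_2)$ into its diagonal part $K_0$ and its off-diagonal part $K_1$. By \eqref{K} and Lemma \ref{resolvent}, the kernel of $K_0$ is bounded in modulus by $2\lambda aG_1+G_2$, so $\|K_0\|\le C\eps^{2s}$. On $E_1\times E_2$ and $E_2\times E_1$ the kernel of $K_1$ is
\[
\lambda a(\mu+\mu^{-1})G_1+\mu^{-1}G_2\in[c_1\mu,c_2\mu].
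\]
These constants are positive and independent of $\eps$ and $\mu$. The operator $(\lambda-K_0)^{-1}=\lambda^{-1}(I+O(\eps^{2s}))$ acts on the two blocks separately. For small $\eps$, the compact operator $H=(\lambda-K_0)^{-1}K_1$ therefore satisfies
\begin{equation}\label{positive}
c_3\mu\int_{E_{3-i}}v\ \le\ Hv\ \le\ c_4\mu\int_{E_{3-i}}v\qquad\text{on }E_i,\ \text{ for all }v\ge0,
\end{equation}
with $c_3,c_4>0$ independent of $\eps$ and $\mu$. Its spectral radius lies between $c_3\mu|E_1|$ and $c_4\mu|E_1|$.

Fix $\eps$ so small that also $c_4|E_1|<1$. The spectral radius is continuous on compact operators, so we can fix $\mu$ such that it equals one. The Krein--Rutman theorem gives a nonzero $v_0\ge0$ with $Hv_0=v_0$. The equation $Hv=v$ means that $\lambda v=Kv$ on $E$. By \eqref{positive} and the continuity of $Kv$, we have:
\begin{equation}\label{strict}
\text{if $0\le v\in L^\infty(E)$, $v\ne0$ and $\lambda v=Kv$ on $E$, then $Kv\ge c>0$ near $E$.}
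\end{equation}
In the present situation \eqref{linearized} reads $\lambda v=\chi_E(Kv)_+$. The function $v_0$ solves it, so $\bar u$ is degenerate.

\emph{Step 2: the control $\bar u$ is isolated and disappears under a perturbation.} For large $n$, choose $\psi\in W$ so close to $-(A+a)\bar z$ in $L^r$ that $\phi=-\bar yR_a\psi\ge\lambda a/2$ on $E$. We claim that there is $\rho>0$ such that
\begin{equation}\label{isolated}
0\le\tau\le\rho,\quad u\in\Sigma(\bar y_d+\tau\psi),\quad\|u-\bar u\|\le2\rho\qquad\Longrightarrow\qquad\tau=0,\quad u=\bar u .
\end{equation}
Suppose not. Then there are $u_\ell=a+v_\ell\in\Sigma(\bar y_d+\tau_\ell\psi)$ with $\tau_\ell\ge0$ and $0<\|v_\ell\|+\tau_\ell\to0$. By \eqref{lipschitz}, the products of state and adjoint state converge uniformly to $\bar w\le\lambda a$. So $t_\ell=\|v_\ell\|_\infty+\tau_\ell\to0$, and the upper bound $b$ is eventually inactive. By \eqref{expansion},
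\begin{equation}\label{vl}
\lambda v_\ell=(Kv_\ell+q_\ell+\tau_\ell\phi_\ell-\Lambda)_+,\qquad\|q_\ell\|_\infty\le Ct_\ell^2,
\end{equation}
where $\phi_\ell=-y_{u_\ell}R_{u_\ell}\psi\to\phi$ uniformly.

On $E$ we have $\lambda v_\ell\ge Kv_\ell+q_\ell+\tau_\ell\phi_\ell$. We test this with $v_0$ and use the symmetry of $K$ to get
\[
\int_{\Omega\setminus E}v_\ell\,Kv_0+\tau_\ell(\phi_\ell,v_0)\le Ct_\ell^2 .
\]
By \eqref{vl}, $v_\ell\ge0$ is supported in $\{\Lambda\le Ct_\ell\}$. For large $\ell$ we have $Kv_0\ge c$ on this set, by \eqref{strict}. Hence
\begin{equation}\label{outside}
\int_{\Omega\setminus E}v_\ell+\tau_\ell\le Ct_\ell^2 .
\end{equation}
In particular, $\tau_\ell/t_\ell\to0$ and $\|v_\ell\|_\infty/t_\ell\to1$.

Along a subsequence, $v_\ell/t_\ell$ converges weakly-$*$ in $L^\infty$ to some $v\ge0$ supported in $E$, and $Kv_\ell/t_\ell\to Kv$ uniformly. Equation \eqref{vl} gives $\|Kv\|_\infty\ge\lambda$, so $v\ne0$. It also gives $\lambda v\ge Kv$ on $E$. Since $(\lambda v-Kv,v_0)=(v,\lambda v_0-Kv_0)=0$ and $v_0>0$ on $E$, equality holds on $E$. By \eqref{strict} and \eqref{vl}, there is $c>0$ such that $\lambda v_\ell\ge ct_\ell$ on $\{\Lambda\le ct_\ell\}$ for large $\ell$. Now \eqref{collar} gives $\int_{\Omega\setminus E}v_\ell\ge c't_\ell^{3/2}$, contradicting \eqref{outside}. This proves \eqref{isolated}.

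Thus $\bar u$ is an isolated and degenerate point of $\Sigma(\bar y_d)$. By Lemma \ref{criterion} and \eqref{equivalence}, $\Crel(\bar y_d)\ge\kappa(\bar y_d)=\infty$.

\emph{Step 3: the measure bound.} Let $\Xi$ be the set of $\xi\in W$ for which $\Sigma(\bar y_d+\xi)$ contains a control with $\|u-\bar u\|\le2\rho$. It is closed by Lemma \ref{compact}. By the same lemma and \eqref{isolated}, there is an open ball $O\subset\{\xi\in W:\|\xi\|_r\le1\}$ about zero such that, for $\xi\in O$, every such control satisfies $\|u-\bar u\|\le\rho$.

Fix a small $\tau>0$. Then $\tau\psi\in O\setminus\Xi$. For $\xi=-\tau\psi$, the product of the state and adjoint state of $\bar u$ is $\lambda a-\Lambda-\tau\phi$, which is strictly less than $\lambda a$ on $\overline\Omega$. So $\bar u$ is stationary for all $\xi$ near $-\tau\psi$, and $-\tau\psi$ is an interior point of $\Xi$.

Let $\xi'$ range over a small ball about zero in a complement of $\mathbb R\psi$ in $W$. Each segment $\{\xi'+\sigma\psi:|\sigma|\le\tau\}$ lies in $O$ and has a last point $\xi^*=\xi'+\sigma^*\psi$ in $\Xi$. Moreover, $\sigma^*\le\tau-\delta_0$ with $\delta_0>0$ independent of $\xi'$. Choose $u^*\in\Sigma(\bar y_d+\xi^*)$ with $\|u^*-\bar u\|\le\rho$. For the desired state $y_d=\bar y_d+\xi^*+\delta\psi$, $0<\delta\le\delta_0$, we have
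\[
\res(u^*)\le C\delta,\qquad\dist_{L^2}(u^*,\Sigma(y_d))\ge\rho .
\]
Hence $\Crel(y_d)\ge\rho/(C\delta)$. So on each segment $\Crel>t$ holds on an interval of length at least $c/t$. Fubini's theorem completes the proof.
\end{proof}

\begin{Remark}\rm
By Theorem \ref{main}(a), $\Crel^{\,p}$ is integrable over $\{y_d\in g+W:\|y_d\|_r\le M_d\}$ for every $0<p<1$. By Theorem \ref{sharp}, this can fail for $p=1$. Also, letting $\tau\downarrow0$ in \eqref{isolated} and using Lemma \ref{compact} shows that $\Sigma(\bar y_d)$ has a second element. So the minimum in \eqref{reliability} cannot be replaced by the error with respect to an arbitrary stationary control.
\end{Remark}

\begin{Remark}\rm
Theorem \ref{main} does not decide whether a given desired state belongs to $\mathcal G$, and we have not made $n_0$ or $C_W$ explicit. We do not know whether the logarithm is necessary. The upper bounds apply in particular to all solutions of \eqref{schemes}. In contrast, Theorem \ref{sharp} and the implication (ii)$\Rightarrow$(i) in Theorem \ref{local} use discrete triples that need not satisfy \eqref{schemes}. The best constant for exact discrete solutions alone may be smaller.
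\end{Remark}

\section{The adaptive algorithm}
Consider the standard loop with D\"orfler marking. Given any $\T_0\in\mathbb T$ and $0<\vartheta\le1$, repeat the following for $\ell=0,1,\dots$
\begin{enumerate}
\item \emph{Solve.} Compute any discrete triple on $\T_\ell$ that satisfies one of the two relations in \eqref{schemes}.
\item \emph{Estimate.} Compute the indicators $\eta_T$ and the estimator $\eta_\ell$. Stop if $\eta_\ell=0$.
\item \emph{Mark.} Choose $\mathcal M_\ell\subset\T_\ell$ with $\sum_{T\in\mathcal M_\ell}\eta_T^2\ge\vartheta\eta_\ell^2$.
\item \emph{Refine.} Bisect at least the marked elements to obtain $\T_{\ell+1}\in\mathbb T$.
\end{enumerate}
The solver may return saddle points, and it may switch between solution branches from one step to the next.

\begin{Theorem}
For all $f,y_d\in L^r$, the algorithm either stops with a stationary control or produces $\eta_\ell\to0$. If $\Crel(y_d)<\infty$, in particular if $y_d\in\mathcal G$, then $\min_{\bar u\in\Sigma(y_d)}e_\ell(\bar u)\le\Crel(y_d)\,\eta_\ell$ at every step, starting from $\ell=0$.
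\end{Theorem}
\begin{proof}
The last assertion is \eqref{reliability}. If $\eta_\ell=0$, then $\res(u_\ell)=0$ by Lemma \ref{bridge}.

Suppose that the algorithm does not stop. For each $\eps>0$, bisection generates only finitely many simplices with $h_T\ge\eps$, and each is marked at most once. Thus $\max_{T\in\mathcal M_\ell}h_T\to0$, and Lemma \ref{vanish} gives $\sum_{T\in\mathcal M_\ell}(\eta_{y,T}^2+\eta_{z,T}^2)\to0$.

By the same lemma, the products $w_\ell=y_\ell z_\ell$ form a precompact set in $L^1$. In both schemes,
\[
\sum_{T\in\mathcal M_\ell}\eta_{u,T}^2\le\frac b\lambda\,[w_\ell]_\ell,\qquad[w]_\ell:=\sum_{T\in\mathcal M_\ell}\Big\|w-\frac1{|T|}\int_Tw\Big\|_{L^1(T)} .
\]
The seminorms $[\,\cdot\,]_\ell$ are bounded by $2\|\cdot\|_1$ and tend to zero on $C(\overline\Omega)$. Hence they tend to zero uniformly on precompact subsets of $L^1$. The marking criterion now gives $\eta_\ell\to0$.
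\end{proof}

\end{document}
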